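\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\medskip}
\newcommand{\cl}{\mathop{\rm cl}}
\newcommand{\inter}{\mathop{\rm int}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large \bf Fair Descent for Relative Optimization Problems:}

\vspace{5pt}

{\Large \bf A Necessary and Sufficient Convergence Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study relative optimization problems, in which utility estimates and
admissible moves depend on the current state. Konnov's threshold descent method
approaches their solutions if the estimation errors vanish along all feasible
trajectories. We propose a deterministic method that uses only information
available at the current state and needs no error condition. Under mild
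continuity and coercivity assumptions, it reaches a solution or has one as a
limit point, from every starting state, if and only if there is no closed trap.
This condition is necessary for every descent method. If the space is complete,
the trust regions are solid and there are no descent cycles, then all limit
points of the trajectory are solutions. A counterexample shows that Konnov's
assumptions do not ensure the existence of such a trajectory. For acyclic
Lipschitz problems on a cube, the number of moves has the optimal order.

\medskip
\noindent{\bf Key words:} Relative optimization, quasi-equilibrium problems,
fair descent, acyclicity, solution trajectories, complexity.
\end{abstract}

\section{Introduction}\label{sc:1}

A decision maker who controls a large system can seldom evaluate all of its
states at once. Typically only a set $D(x)$ of alternatives is visible from the
current state $x$, and the net expense $f(x,y)$ of passing to $y\in D(x)$ is
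only an estimate. Konnov \cite{Kon19,Kon20} proposed to regard a state $x^*$ as
relatively optimal if
\begin{equation}\label{eq:qep}
f(x^*,y)\ge 0\quad \forall y\in D(x^*).
\end{equation}
This is a quasi-equilibrium problem without convexity or monotonicity. Moreover,
the system has to be led to $x^*$ by moves that appear profitable when they are
made. The main theorem of \cite{Kon20} treats this task by a threshold descent
method. It assumes that the excess of the utility over-estimate over the cost
tends to zero along every feasible trajectory, and is summable along the
unbounded ones. Bianchi, Konnov and Pini \cite{BKP} carried the threshold method
over to a class of quasi-equilibrium problems, using Brezis pseudomonotonicity.

Other existence results without convexity rest on Ekeland's principle, see e.g.\
\cite{CTZ}, or on acyclicity. By the Bergstrom--Walker theorem \cite{Ber,Wal},
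an acyclic relation with open lower sections on a compact space has a maximal
element; see \cite{KQ} for bi-functions. Kukushkin \cite{Kuk11} proved that in
a compact continuous game without improvement cycles, suitable improvement paths
come arbitrarily close to the equilibrium set; see also \cite{Kuk18}. In finite
games, random improvements find an equilibrium whenever one is reachable from
every profile; see \cite{You,FM} and, for a recent study of this weak
acyclicity, \cite{Mil}.

In this paper we replace the threshold rule by a rule that serves countably many
kinds of descent moves fairly. Theorem \ref{thm:main} improves the main theorem
of \cite{Kon20} in two directions. First, the error conditions are replaced by a
condition that is necessary and sufficient, and that permits persistent errors
and cycles. Second, for solid trust regions, acyclicity suffices to make all
limit points of the whole trajectory solutions, rather than those of a selected
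subsequence. Both assertions cover problems on which the threshold rule itself
can fail. We also show that the assertion of \cite{Kon20} about the whole
trajectory needs an additional hypothesis, and we obtain matching complexity
bounds.

Fairness is a standard notion in the theory of concurrent programs \cite{Fra},
and our counters resemble Zadeh's least-entered pivoting rule \cite{Zad}. The
method may be viewed as a deterministic counterpart of random better replies
\cite{FM} and of the chaos game \cite{BV}.

\section{Basic Problem Formulations}\label{sc:2}

We use the model of \cite{Kon20}. The states form a nonempty metric space
$(X,d)$; closures and interiors are taken in $X$. Each state $x$ has a trust
region $D(x)\subseteq X$ containing $x$. The number $\varphi(x,y)$ is the
utility of $y$ as estimated at $x$, and $u(x)=\varphi(x,x)$ is the true utility.
A move from $x$ to $y$ costs $c(x,y)\ge0$, where $c(x,x)=0$. Put
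$$
f(x,y)=u(x)+c(x,y)-\varphi(x,y),\qquad
r(x,y)=[\varphi(x,y)-u(y)-c(x,y)]_+,
$$
where $[\alpha]_+=\max\{\alpha,0\}$. The error $r$ is the quantity written as
$[b-c]_+$ in \cite{Kon20}. The definitions give
\begin{equation}\label{eq:basic}
u(y)-u(x)\ge -f(x,y)-r(x,y).
\end{equation}
Every real bi-function $f$ vanishing on the diagonal fits this model: take
$c=0$ and $\varphi=-f$.

Define the descent mapping and the gap function by
$$
P(x)=\{y\in D(x)\mid f(x,y)<0\},\qquad
G(x)=\sup_{y\in D(x)}\{-f(x,y)\}\in[0,+\infty].
$$
A sequence $\{z^k\}$ is a {\em feasible trajectory} if $z^{k+1}\in D(z^k)$ for
all $k$, and a {\em descent trajectory} if $z^{k+1}\in P(z^k)$ for all $k$. Its
limit points are the limits of its subsequences. Let $R(x)$ be the set of states
reachable from $x$ by one or more descent moves. We say that there is a
{\em descent cycle} if $x\in R(x)$ for some $x$. Given a starting state $x^0$,
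we consider three problems.

\medskip
\noindent{\bf Problem (P1)} {\em Find a solution of (\ref{eq:qep}), that is, a
point of the set}
$$
S=\{x\in X\mid P(x)=\emptyset\}=\{x\in X\mid G(x)=0\}.
$$

\noindent{\bf Problem (P2)} {\em Find a feasible trajectory from $x^0$, with
$f(z^k,z^{k+1})\le0$ for all $k$, that either ends in $S$ or has limit points,
all of which lie in $S$.}

\medskip
\noindent{\bf Problem (P3)} {\em Find a descent trajectory from $x^0$ that
either ends in $S$ or has at least one limit point in $S$.}
\medskip

The first two problems come from \cite{Kon20}, where the following conditions
are imposed.

\medskip
\noindent{\bf (A1)} {\em $\varphi$ and $c$ are continuous.}

\noindent{\bf (A2)} {\em All the sets $X_\alpha=\{x\mid u(x)\ge\alpha\}$ are
compact, and each bounded subset of $X$ lies in one of them.}

\noindent{\bf (A3)} {\em $D$ is lower semi-continuous, i.e.\
$\{x\mid D(x)\cap U\ne\emptyset\}$ is open for each open set $U$.}

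\noindent{\bf (A4)} {\em (i) $r(z^k,z^{k+1})\to0$ along each infinite feasible
trajectory; (ii) $\sum_k r(z^k,z^{k+1})<\infty$ along each unbounded one.}
\medskip

The threshold descent method (TDM) uses positive numbers $\delta_l\searrow0$.
At stage $l$ it makes arbitrary feasible moves with $f<-\delta_l$ until it
arrives at a state $x^l$ with $G(x^l)\le\delta_l$. Theorem 1 of \cite{Kon20}
asserts that, under (A1)--(A4), the sequence $\{x^l\}$ has limit points, that
they all lie in $S$, and that the whole trajectory solves (P2). Its proof
establishes the assertions on $\{x^l\}$, and hence solves (P3). It does not
examine the other limit points of the trajectory; see Examples \ref{ex:tdm} and
\ref{ex:spiral} below.

\section{The Fair Descent Method and Its Convergence}\label{sc:3}

We call a nonempty closed set $K\subseteq X$ a {\em trap} if
$\emptyset\ne P(x)\subseteq K$ for all $x\in K$. Thus a trap contains no
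solution and cannot be left by a descent move. Our standing assumptions are as
follows.

\medskip
\noindent{\bf (H1)} {\em $X$ is separable and $P$ is lower semi-continuous.}

\noindent{\bf (H2)} {\em Each infinite descent trajectory has a limit point.}
\medskip

The mapping $P$ is lower semi-continuous if (A3) holds and $f$ is upper
semi-continuous. Indeed, let $y\in P(x)$ and $x_j\to x$. Then there are
$y_j\in D(x_j)$ with $y_j\to y$, and $f(x_j,y_j)<0$ for large $j$. Note also
that $S$ is closed under (H1). In place of (A4) we use one of two conditions.

\medskip
\noindent{\bf (H3)} {\em There is no trap.}

\noindent{\bf (H4)} {\em $X$ is complete, there is no descent cycle, and
$P(x)\subseteq\cl\inter R(x)$ for all $x\in X$.}
\medskip

We call $D$ {\em solid} if $D(x)\setminus\{x\}\subseteq\cl\inter D(x)$ for all
$x$. The inclusion in (H4) holds if $D$ is solid and each $f(x,\cdot)$ is upper
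semi-continuous. In that case every sufficiently small open neighborhood of
$y\in P(x)$ meets $\inter D(x)$ in a nonempty open subset of $P(x)$.

Fix a base $U_1=X,U_2,U_3,\dots$ of nonempty open subsets of $X$, with
repetitions allowed, and positive numbers $\delta_l\searrow0$. We introduce sets
of moves $T_j\subseteq X\times X$, called {\em tests}. The odd tests are
$$
T_{2i-1}=X\times U_i,\quad i=1,2,\dots
$$
The even tests $T_2,T_4,\dots$ list, in any order, the sets
$$
T(i,l)=\{(x,y)\mid x\in U_i,\ f(x,y)<-\delta_l\},\quad i,l=1,2,\dots
$$
A test $T_j$ is {\em active} at $x$ if $(x,y)\in T_j$ for some $y\in P(x)$.

\medskip
\noindent{\bf Method (FDM).} Set $z^0=x^0$ and give each test $T_j$ the label
$w_j=j$.

At iteration $k=0,1,\dots$, stop if $P(z^k)=\emptyset$. Otherwise select a test
$T_j$ with the smallest label among those active at $z^k$. Take any
$z^{k+1}\in P(z^k)$ with $(z^k,z^{k+1})\in T_j$, and replace $w_j$ by $2w_j$.
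\medskip

A {\em run} is any trajectory obtained in this way. The test $T_1$ is active at
every non-solution and $w_j\ge j$, so an iteration has to examine only the
finitely many tests with $j\le w_1$. The only problem data that it uses are
$D(z^k)$ and the values of $f(z^k,\cdot)$ on this set.

\begin{theorem}\label{thm:main}
Suppose that (H1) and (H2) hold.
\begin{enumerate}
\item[(i)] The following statements are equivalent:
\begin{enumerate}
\item[(a)] condition (H3) holds;
\item[(b)] Problem (P3) has a solution for every starting state;
\item[(c)] every run of (FDM), from every starting state, solves Problem (P3).
\end{enumerate}
\item[(ii)] If (H4) holds, then every run of (FDM), from every starting state,
solves Problem (P2).
\end{enumerate}
In particular, Problem (P1) has a solution under either (H3) or (H4).
\end{theorem}
{\bf Proof.} A finite run ends in $S$. For an infinite run, let $\Omega$ denote
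the set of its limit points. This set is closed, and it is nonempty by (H2). The
run visits each open set that meets $\Omega$ infinitely often.

\textit{Step 1: For any $W>0$, at most $2W$ iterations select a test whose
current label is at most $W$.}\\
If $T_j$ has already been selected $p$ times, its label is $j2^p$. Hence these
iterations correspond to distinct pairs $(j,p)$ with $j\ge1$, $p\ge0$ and
$j2^p\le W$. There are at most $\sum_{p\ge0}W2^{-p}=2W$ such pairs.

\textit{Step 2: A test that is active infinitely often is selected infinitely
often.}\\
Otherwise its label is bounded by some $W$. Whenever this test is active, the
selected label is then at most $W$, which contradicts Step 1.

\textit{Step 3: If $x\in\Omega$, then $R(x)\subseteq\Omega$.}\\
Let $y\in P(x)$ and $y\in U_i$. By (H1), the set
$\{x'\mid P(x')\cap U_i\ne\emptyset\}$ is an open neighborhood of $x$. Thus
$T_{2i-1}$ is active infinitely often, and by Step 2 the run enters $U_i$
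infinitely often. Since $U_i$ is an arbitrary basic neighborhood of $y$, we
get $y\in\Omega$. The claim follows by induction on the number of moves.

\textit{Step 4: Assertion (i) holds.}\\
If an infinite run has no limit point in $S$, then $\Omega$ is a trap by
Step 3. Hence (a) implies (c). Clearly (c) implies (b). Finally, a descent
trajectory that starts in a trap remains there, together with its limit points,
so it cannot solve (P3). Hence (b) implies (a).

\textit{Step 5: Assertion (ii) holds.}\\
Let (H4) hold, and suppose that $\Omega\setminus S\ne\emptyset$ for some
infinite run. For each $x\in\Omega\setminus S$, the open set $\inter R(x)$ is
nonempty by (H4) and lies in $\Omega$ by Step 3. Therefore it contains an
iterate. In particular, some iterate lies in $\inter\Omega$. No iterate of an
infinite run belongs to $S$, so
$$
O=(\inter\Omega)\setminus S
$$
is a nonempty open set. By the same observation, $O$ is the union of the sets
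$$
A_n=\{x\in O\mid z^n\in R(x)\},\quad n=0,1,\dots
$$
By the Baire category theorem, there are an index $n$ and a nonempty open set
$V\subseteq\cl A_n$. Since $V\subseteq\Omega$, we have $z^m\in V$ for some
$m>n$. By (H4),
$$
z^m\in P(z^{m-1})\subseteq\cl\inter R(z^{m-1}).
$$
Hence $V\cap\inter R(z^{m-1})$ is a nonempty open subset of $\cl A_n$, and so
it contains a point $a\in A_n$. Now $a\in R(z^{m-1})\subseteq R(z^n)$ and
$z^n\in R(a)$. Thus $z^n\in R(z^n)$, which contradicts (H4). \QED

Next we show that the setting of \cite{Kon20} is a special case, and that (FDM)
supplies the same kind of sequence $\{x^l\}$ as (TDM).

\begin{corollary}\label{cor}
Suppose that (A1)--(A4) hold. Then (H1)--(H3) hold, $X$ is complete, and there
is no descent cycle. Each infinite run of (FDM) contains, for every $l$, a first
iterate $x^l$ with $G(x^l)\le\delta_l$. The sequence $\{x^l\}$ has limit points,
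and they all lie in $S$. If $D$ is solid, then every run solves Problem (P2).
\end{corollary}
{\bf Proof.} Write $r_k=r(z^k,z^{k+1})$.

\textit{Step 1: $X$ is complete, (H1) holds, and each descent trajectory lies in
a compact set.}\\
By (A2), $X$ is a countable union of compact sets and each Cauchy sequence lies
in a compact set. Hence $X$ is separable and complete, and (H1) follows from
(A1) and (A3). If a descent trajectory were unbounded, then (\ref{eq:basic}) and
(A4)(ii) would give $u(z^k)\ge u(z^0)-\sum_j r_j>-\infty$ for all $k$. The
trajectory would then lie in a compact set $X_\alpha$, a contradiction. So it
is bounded, and by (A2) it lies in a compact set. This also gives (H2).

\textit{Step 2: There is no descent cycle.}\\
Repeating such a cycle gives a periodic feasible trajectory, so $r=0$ on its
moves by (A4)(i). By (\ref{eq:basic}), $u$ then increases strictly at each move
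of the cycle, which is impossible. For solid $D$ we thus obtain (H4), and
Theorem \ref{thm:main}(ii) applies.

\textit{Step 3: The points $x^l$ exist.}\\
Suppose that $G(z^k)>\delta_l$ for all $k$ in an infinite run. By Step 1,
$\bar u=\limsup u(z^k)$ is finite and equals $u(\bar z)$ for some limit point
$\bar z$. Choose $U_i\ni\bar z$ on which $u>\bar u-\delta_l/2$. The test
$T(i,l)$ is active whenever $z^k\in U_i$, so it is selected infinitely often.
At these iterations (\ref{eq:basic}) yields
$u(z^{k+1})>\bar u+\delta_l/2-r_k$. Since $r_k\to0$, this contradicts the
definition of $\bar u$.

\textit{Step 4: The limit points of $\{x^l\}$ lie in $S$, and (H3) holds.}\\
Such points exist by Step 1. If $x_j\to x$ and $y\in D(x)$, choose
$y_j\in D(x_j)$ with $y_j\to y$. Then $\liminf G(x_j)\ge-f(x,y)$, so $G$ is
lower semi-continuous. Hence $G$ vanishes at every limit point of $\{x^l\}$.
It follows that the closure of every run meets $S$, which would be impossible
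for a run started in a trap. \QED

The next example shows that (TDM) cannot replace (FDM) in Theorem
\ref{thm:main}(ii), even when all estimates are exact.

\begin{example}\label{ex:tdm}
{\em Let $X=[0,4]$, $c=0$, $D(x)=X\cap[x-5/2,x+5/2]$, and
$$
\varphi(x,y)=u(y)=\max\{-y,\,-|y-2|,\,y-3\}.
$$
Then $r=0$, and (A1)--(A4) and (H4) hold. We have $G(x)=x$ on $[0,1/4]$. Take
$\delta_l=4^{-l}$ and $x^0=1/4$, so that $x^1=\delta_1$. Suppose that
$x^l=\delta_l$ and put $\delta=\delta_{l+1}$. Then (TDM) may make the moves
$$
4\delta\ \to\ 2-5\delta/2\ \to\ \delta,
$$
each of which has $f=-3\delta/2$, and so obtain $x^{l+1}=\delta_{l+1}$. This
trajectory has the limit point $2$, which is not a solution since $f(2,4)=-1$.}
\end{example}

Without solidity, Problem (P2) may have no solution at all under (A1)--(A4).
Hence the inclusion in (H4) cannot be omitted.

\begin{example}\label{ex:spiral}
{\em Let $X=[0,1]\times(\mathbb{R}/2\pi\mathbb{Z})$, and let $d$ be the sum of
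the distance in $[0,1]$ and the arc distance. For $x=(s,t)$ and $y=(s',t')$ put
$$
h(t)=\tfrac12[\cos t]_+,\qquad F(x)=\Big(\frac{s}{1+s},\ t+h(t)+s\Big),
$$
$$
D(x)=\{x,F(x)\},\qquad c=0,\qquad \varphi(x,y)=\sin t'+2\min\{s,d(x,y)\}.
$$
Then $u(x)=\sin t$. Since $s\le h(t)+s\le3/2$, we have $d(x,F(x))\ge s$, and so
$r(x,F(x))=2s$. A feasible trajectory is either eventually constant, or it
applies $F$ infinitely often and then has $s\to0$. This gives (A4)(i). The other
conditions in (A1)--(A4) follow from continuity and the compactness of $X$.

Next,
$$
-f(x,F(x))\ge s+\sin(t+h(t))-\sin t.
$$
If $|t|<\pi/2$, then $t<t+h(t)<\pi/2$, and if $\cos t\le0$, then $h(t)=0$. It
follows that $S=\{(0,t)\mid\cos t\le0\}$.

A feasible trajectory from $x^0=(1,0)$ follows the orbit of $F$, possibly with
pauses, and has $s=1/(k+1)$ after $k$ moves. If it makes finitely many moves, it
remains at a non-solution. Otherwise its angle, regarded as a real number,
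increases to infinity because $\sum 1/(k+1)=\infty$. The increments are at most
$3/2<\pi/2$, so the trajectory visits the arc $|t|\le\pi/4$ infinitely often.
Hence it has a limit point outside $S$.}
\end{example}

\section{Discussion of Conditions and Modifications}\label{sc:4}

Condition (A4)(i) is more restrictive than it may seem. Suppose that $X$ is
connected and each $D(x)$ contains the ball about $x$ of a fixed radius
$\rho>0$. Any two states are joined by a finite chain with steps shorter than
$\rho$, so each feasible move lies on a periodic feasible trajectory. Then
(A4)(i) forces $r(x,y)=0$ for all $y\in D(x)$, and by (\ref{eq:basic}) every
maximizer of $u$ already solves (P1).

Our conditions do not bound the errors. For instance, there is no descent cycle
if $u(y)>u(x)$ whenever $y\in P(x)$. Acyclicity is also necessary if (P1) is to
remain solvable on every nonempty compact set of states, because the problem
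restricted to the points of a cycle has no solution.

Under (H1), the closure of $\{x\}\cup R(x)$ is invariant under $P$. Hence (H3)
says that this closure meets $S$ for every $x$. This is the kind of reachability
studied for games in \cite{Kuk11,Kuk18}. The substance of Theorem
\ref{thm:main}(i) is that a single rule finds the required path without looking
ahead. The following criterion is an analogue of the weak potentials of finite
games; see e.g.\ \cite{Mil}.

\begin{proposition}\label{pro:pot}
Let $v:X\to\mathbb{R}$ have compact upper level sets. Suppose that for each
$x\notin S$ there is $y\in\cl R(x)$ with $v(y)>v(x)$. Then (H3) holds.
\end{proposition}
{\bf Proof.} On a trap $K$ the function $v$ would attain its maximum at some
point $x\notin S$. Since $\cl R(x)\subseteq K$, this contradicts the
assumption. \QED

Thus, under (A2), there is no trap if at each non-solution just one of the
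apparently profitable moves really increases $u$. The method need not know which
move it is, and the other estimates may be arbitrarily wrong.

One may ask for a method that solves (P2) whenever (P2) is solvable from every
state. No deterministic method based on the visited states can do this, even
for solid trust regions.

\begin{example}\label{ex:local}
{\em Let $X=\{0,1,1/2,1/3,\dots\}$ and $f(x,y)=-|x-y|$. Put $a_0=1$. For
$n\ge1$, name the points $1/(2n)$ and $1/(2n+1)$ as $a_n$ and $b_n$ in either
order. Set
$$
D(a_n)=\{a_n,a_{n+1},b_{n+1}\},\qquad D(b_n)=\{b_n,1\},\qquad D(0)=\{0\}.
$$
For every naming, $S=\{0\}$, $D$ is solid, and (H1)--(H3) hold. Problem (P2) is
solvable from every state, since one can follow the points $a_n$.

Take a deterministic method that chooses $z^{k+1}$ from the knowledge of $f$,
the visited states and their trust regions, and start it at $1$. Whenever it
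first enters one of the pairs, name the entered point $b_n$. Name the pairs that
are never entered arbitrarily. This defines a problem consistent with everything
the method has seen. If the method enters all the pairs, it returns to $1$
infinitely often. Otherwise it stays in a finite set of non-solutions. In
neither case does it solve (P2).}
\end{example}

When the errors are summable, (FDM) drives the gap to zero without any
continuity, compactness or solidity.

\begin{proposition}\label{pro:sum}
Let $X$ be separable and $u$ be bounded above. If an infinite run of (FDM)
satisfies $\sum_k r(z^k,z^{k+1})<\infty$, then $G(z^k)\to0$.
\end{proposition}
{\bf Proof.} By (\ref{eq:basic}), the positive numbers $-f(z^k,z^{k+1})$ have a
finite sum. So each test $T(1,l)$ is selected only finitely often. Steps 1 and 2
in the proof of Theorem \ref{thm:main} use only the selection rule, and they
show that $T(1,l)$ is active only finitely often. This means that
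$G(z^k)\le\delta_l$ for all large $k$. \QED

In this situation, any hypothesis under which $x_j\to x$ and $G(x_j)\to0$ imply
$x\in S$ shows that all limit points of the run are solutions.

We now estimate the number of moves; the work within an iteration is not counted.

\medskip
\noindent{\bf (C1)} {\em $X=[0,1]^n$ with the maximum norm. Each $D(x)$ is
convex and contains an open ball of $\mathbb{R}^n$ of a fixed radius
$\rho\in(0,1/2]$.}

\noindent{\bf (C2)} {\em Each $f(x,\cdot)$ is Lipschitz with a fixed constant
$L>0$, and there is no descent cycle.}
\medskip

By a ball of level $q$ we mean an open ball of $X$ with radius $2^{-q}$ and
center in $X\cap2^{-q}\mathbb{Z}^n$. As the base we take $U_1=X$, followed by
the balls of levels $q=1,2,\dots$ in order of level. This choice does not depend
on $L$, $\rho$ or the desired accuracy.

\begin{theorem}\label{thm:rate}
(i) Suppose that (C1) and (C2) hold. Then, for every $\varepsilon>0$, each run
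of (FDM) has at most $8\,(8L/(\rho\varepsilon))^n$ indices $k$ with
$G(z^k)>\varepsilon$.

(ii) For each $\varepsilon\in(0,L/10]$ there are a problem satisfying (C1) and
(C2), with $f$ continuous and $D\equiv X$, and a starting state from which every
descent trajectory needs at least $(L/(10\varepsilon))^n-1$ moves to reach a
state with $G\le\varepsilon$.
\end{theorem}
{\bf Proof.}
\textit{Step 1: For any $m$, at most $4m$ indices $k$ satisfy
$U_i\subseteq P(z^k)$ for some $i\le m$.}\\
For such $k$ and $i$, none of $z^0,\dots,z^k$ lies in $U_i$, since otherwise
there would be a descent cycle. Hence $T_{2i-1}$ has not been selected before.
It is active and has the label $2i-1$, so the label selected at iteration $k$ is
at most $2m$. Now apply Step 1 in the proof of Theorem \ref{thm:main}.

\textit{Step 2: Assertion (i) holds.}\\
Let $G(x)>\varepsilon$ and take $y\in D(x)$ with $f(x,y)<-\varepsilon$. Since
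$f(x,x)=0$ and $X$ has diameter $1$, we have $\lambda=\varepsilon/L<1$. Let
$B\subseteq D(x)$ be the ball from (C1). The ball $B'=(1-\lambda)y+\lambda B$
has radius $\lambda\rho$, lies in $D(x)$, and consists of points within distance
$\lambda$ of $y$. By (C2), $B'\subseteq P(x)$.

Let $p$ be the least integer with $2^{1-p}\le\lambda\rho$. Then $p\ge1$ and
$2^{p+1}<8/(\lambda\rho)$. Some point of $X\cap2^{-p}\mathbb{Z}^n$ is within
$2^{-p}$ of the center of $B'$, so $B'$ contains a ball of level $p$. The index
of this ball is at most
$$
m=1+\sum_{q=1}^p(2^q+1)^n\le2\cdot2^{(p+1)n}
\le2\Big(\frac{8L}{\rho\varepsilon}\Big)^n .
$$
Since $m$ does not depend on $x$, Step 1 gives (i).

\textit{Step 3: Assertion (ii) holds.}\\
Put $\eta=2\varepsilon/L$ and list the points of $X\cap5\eta\mathbb{Z}^n$ as
$a_1,\dots,a_N$. Then $N\ge2$ and $N\ge(L/(10\varepsilon))^n$. Define
$$
f(x,y)=-L\max_{1\le j<N}
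\big[\min\{2\eta-\|x-a_j\|,\ \eta-\|y-a_{j+1}\|\}\big]_+ .
$$
This function is $L$-Lipschitz in each variable. The open balls $B(a_j,2\eta)$
are disjoint, so $f(x,x)=0$. Each descent move leads from some $B(a_j,2\eta)$
into $B(a_{j+1},\eta)$, so there is no descent cycle, and a descent trajectory
from $a_1$ satisfies $z^k\in B(a_{k+1},\eta)$. For $k\le N-2$ we obtain
$G(z^k)\ge-f(z^k,a_{k+2})=L\eta=2\varepsilon$. \QED

For fixed $n$ and $\rho$, the order $(L/\varepsilon)^n$ is therefore optimal
among descent methods. Note that (i) counts all the iterates with a large gap,
including those that follow the first approximate solution.

Finally, we return to (A1)--(A4) with arbitrary trust regions. In this case a
greedy modification of (TDM) gives information about the whole trajectory.

\medskip
\noindent{\bf Method (GDM).} Set $z^0=x^0$. At iteration $k$, stop if
$G(z^k)=0$. Otherwise put $\gamma_k=\frac12\min\{1,G(z^k)\}$ and choose
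$z^{k+1}\in D(z^k)$ with $f(z^k,z^{k+1})\le-\gamma_k$.

\begin{theorem}\label{thm:greedy}
Suppose that (A1)--(A4) hold. For each infinite run of (GDM) and each
$\varepsilon>0$, the set of indices $k$ with $d(z^k,S)\ge\varepsilon$ has
density zero. If $u(S)$ has empty interior in $\mathbb{R}$, then every run of
(GDM) solves Problem (P2).
\end{theorem}
{\bf Proof.} A finite run ends in $S$, so consider an infinite one. By the proof
of Corollary \ref{cor}, it lies in a compact set $C$, and $G$ is lower
semi-continuous. With $r_k=r(z^k,z^{k+1})\to0$, inequality (\ref{eq:basic})
gives
\begin{equation}\label{eq:greedy}
u(z^{k+1})-u(z^k)\ge\gamma_k-r_k .
\end{equation}
Summing, we get $N^{-1}\sum_{k<N}\gamma_k\to0$. The function $G$ is bounded away
from zero on the compact set $\{x\in C\mid d(x,S)\ge\varepsilon\}$, and the
first assertion follows.

Suppose that $\liminf u(z^k)<t<\limsup u(z^k)$. Then $u(z^k)\ge t>u(z^{k+1})$
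for infinitely many $k$. For these $k$, (\ref{eq:greedy}) gives $\gamma_k<r_k$
and $0\le u(z^k)-t\le r_k$. A limit point $\bar z$ of these iterates therefore
satisfies $G(\bar z)=0$ and $u(\bar z)=t$. So every such $t$ belongs to $u(S)$.
If $u(S)$ has empty interior, it follows that $u(z^k)$ converges. Then
$\gamma_k\to0$ by (\ref{eq:greedy}), and all limit points lie in $S$. \QED

Conditions of this Sard type are familiar in stochastic approximation; see e.g.\
\cite{Ben}. Ours cannot be omitted, as is shown by Example \ref{ex:spiral},
where $u(S)=[-1,1]$.

\section{Examples of Models}\label{sc:5}

We give two classes of models that satisfy (H1)--(H3) but need not satisfy (A4).

\begin{example}\label{ex:bias}{\bf (Planning with biased prices).}
{\em Let $X\subset\mathbb{R}^n$ be a compact convex set of production plans with
the Euclidean metric, and let the profit $u$ be continuous and concave. Put
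$c=0$ and $D(x)=\{y\in X\mid\|y-x\|\le\rho\}$, where $\rho>0$. Suppose that
changes of the plan are priced with a bias $Q(x)$:
$$
\varphi(x,y)=u(y)-\langle Q(x),y-x\rangle ,
$$
where $Q:X\to\mathbb{R}^n$ is continuous and monotone, of arbitrary size. Then
(H1) and (H2) hold, $f(x,\cdot)$ is convex, and $f(x,y)+f(y,x)\le0$.

By Ky Fan's inequality \cite{Fan}, a continuous bi-function on a compact convex
set that vanishes on the diagonal and is convex in its second variable admits a
point $x^*$ with $f(x^*,y)\ge0$ for all $y$. Hence $x^*\in S$ and
$f(x,x^*)\le0$ for all $x$. Let $x\notin S$ and $y'\in P(x)$. For small
$\tau\in(0,1]$, the point $y=x+\tau(x^*-x)$ lies in $D(x)$ and satisfies
$f(x,y)\le0$. By convexity, $(1-\sigma)y+\sigma y'\in P(x)$ for
$\sigma\in(0,1]$, so $y\in\cl P(x)$. Proposition \ref{pro:pot} with
$v(x)=-\|x-x^*\|$ now gives (H3). Thus every run of (FDM) solves (P3).

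For instance, let $X$ be the unit disc, $u=0$, and let $Q$ be the
counterclockwise rotation through a right angle. A regular polygon inscribed in
the unit circle, with sides at most $\rho$ and traversed clockwise, is a descent
cycle. So (A4) fails, and (TDM) with a small initial threshold may stay in its
first stage forever.}
\end{example}

\begin{example}\label{ex:game}{\bf (Decentralized decisions).}
{\em Let each of finitely many agents choose $x_i$ in a compact metric space
$X_i$ and receive a continuous payoff $h_i(x)$, where $x\in X=\prod_iX_i$. Let
$D(x)$ consist of the profiles that differ from $x$ in at most one component,
and put
$$
f(x,y)=\sum_i\,\big(h_i(x)-h_i(y_i,x_{-i})\big).
$$
Then $S$ is the set of Nash equilibria, and (H1) and (H2) hold. By Theorem
\ref{thm:main}(i), (FDM) ends at an equilibrium or has one as a limit point in
every such game where unilateral improvements can approach $S$ from each profile.

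This includes all such games without improvement cycles, by Kukushkin's theorem
\cite{Kuk11}. For completeness we give the argument. On a trap $K$, the function
$G$ is bounded away from zero. By uniform continuity, there are then finite sets
$Y_i\subseteq X_i$ such that at each $x\in K$ some agent $i$ gains by passing to
a point of $Y_i$. From a given $x\in K$, these moves continue indefinitely in
the finite set $\prod_i(Y_i\cup\{x_i\})$, and so produce a cycle.}
\end{example}

\section{Conclusions}

Under (H1) and (H2), one deterministic rule approaches a relatively optimal
state from every starting state whenever descent moves can do so at all. No
bound on the estimation errors is needed. The stronger requirement that all
limit points be solutions can be unattainable under the assumptions of
\cite{Kon20}. The same rule meets it for acyclic problems with solid trust
regions in complete spaces, and it uses the optimal order of moves for acyclic
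Lipschitz problems on a cube.

\end{document}
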